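# Which Aggregates Can a Search Engine Hide? Near-Optimal Suppression by Document Hiding

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A search engine can conceal aggregates over its corpus by withholding documents from its answers. Zhang, Zhang and Das introduced this problem, gave defenses against restricted classes of adversaries, and left stronger adversaries open. We determine, up to logarithmic factors, how much protection document hiding can give to any finite family of COUNT aggregates against arbitrary adversaries.

We require that no adversary with c queries distinguish, with advantage above δ, a corpus from a copy in which the documents counted by one aggregate are subsampled at a rate between $e^{-\varepsilon}$ and 1. In the first c answers, each true top-k result must appear with probability at least 1−λ. For $2/(ck)\le\lambda\le1/2$ and δ below an absolute constant, the largest achievable ε over worst-case corpora is $\tilde\Theta(\lambda\delta/\Gamma)$. Here Γ is the largest $\gamma_2$ factorization norm of λck rows of the document-by-aggregate incidence matrix. The defense assumes that the relative rank of two documents does not depend on the rest of the corpus. The matching attack assumes that documents may carry arbitrary non-sensitive keywords. We also exhibit a family for which hiding at run time withstands exponentially more queries than any defense that fixes its answers in advance.

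**Categories and Subject Descriptors:** H.2.7 [Database Administration]; H.3.5 [Online Information Services]

**General Terms:** Algorithms, Security, Theory

**Keywords:** aggregate suppression, search engines, factorization norms

## 1. INTRODUCTION

**Aggregates Behind a Search Box:** An organization that offers keyword search wants its documents to be found. It may not want outsiders to learn how many reviews mention a defect, or how many patents each examiner has granted. Sampling algorithms recover such counts through the search interface alone [2, 3].

**Aggregate Suppression:** Zhang, Zhang and Das [1] proposed to counter these algorithms by hiding a few documents at run time. Their algorithms AS-SIMPLE and AS-ARBI aim to make a corpus resemble a random sample of itself. The adversaries they consider work from query degrees, document degrees and per-document aggregate values. They ask which attacks lie beyond this class and how to defend against them.

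**Technical Challenge:** The defenses of [1] rescale all aggregates by a common factor. An adversary who knows one aggregate can undo such a rescaling, so each sensitive aggregate needs protection of its own. But a document may be counted by hundreds of aggregates, and it cannot absorb a separate loss of recall for each. The question is which families of overlapping aggregates can be protected together, and how much a query limit helps.

**Outline of Technical Results:** We apply the two-corpora test of [1] to each aggregate separately. The adversary knows a corpus in full. It must decide whether the engine runs on that corpus, or on one in which the documents counted by some aggregate were subsampled at a rate between $e^{-\varepsilon}$ and 1. It may read the returned documents and use unlimited computation.

Form the 0/1 matrix with a row for each possible document and a column for each of the m sensitive aggregates. Let $\Gamma_n$ be the largest $\gamma_2$ norm of n of its rows. Suppose the adversary has c top-k queries, its advantage must be at most δ, and recall on c queries must be at least 1−λ. We prove that the best achievable ε is

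$$\varepsilon^*=\tilde\Theta\!\left(\frac{\lambda\,\delta}{\Gamma_{\lambda ck}}\right).$$

The notation hides powers of $\log(mck/\delta)$. The formula holds for worst-case corpora, for $2/(ck)\le\lambda\le1/2$ and small δ, under the ranking and tagging assumptions of Section 2.1.

The $\gamma_2$ norm is known to govern differentially private release of linear queries [6, 7]. There one hides individuals and preserves aggregates. Our defense exchanges the roles: an aggregate acts as an individual, a document acts as a query, and the noise on that query sets the probability of showing the document.

**Summary of Contributions:**

- We give a defense, AS-FACTOR, that attains the formula for every finite family of aggregates.
- We give a matching attack, which is non-adaptive and applies to every document-hiding defense.
- We evaluate the formula for disjoint groups, keyword counts and keyword conjunctions.
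- We exhibit a family for which run-time hiding withstands exponentially more queries than static hiding.

Section 2 gives the model, and Section 3 states the problem and the main theorem. Section 4 develops the defense and Section 5 the attack. Section 6 contains case studies, Section 7 discusses related work, and Section 8 concludes.

## 2. PRELIMINARIES

### 2.1 System Model

**Search Engine:** A corpus Θ is a finite set of documents. On a keyword query q, the undefended engine returns the k highest-ranked matching documents, Res(q), and reports whether more exist. We assume that each query orders all possible documents in a way that does not depend on the corpus. The order is otherwise arbitrary. In particular, any corpus statistics used in scoring are frozen.

**Sensitive Aggregates:** There are m sensitive selection conditions. The *profile* $a(X)\in\{0,1\}^m$ of a document X records which of them it satisfies, so the j-th aggregate is $\sum_{X\in\Theta}a_j(X)$. Let $\mathcal A$ be the set of possible profiles. We assume it contains a nonzero vector.

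**Tags:** For the attacks only, we assume an unlimited supply of non-sensitive keywords, such as catalogue numbers, which we call *tags*. For every profile and tag, there are arbitrarily many possible documents with that profile that contain that tag and no other.

### 2.2 The Factorization Norm

For a real matrix A, $\gamma_2(A)$ is the minimum, over factorizations $A=LR$, of the largest Euclidean row norm of L times the largest Euclidean column norm of R. It is a norm. It is at most the largest row norm of A, and at most the largest column norm of A.

We use the following formula [5, Theorem 9]:

$$\gamma_2(A)=\max_{u,p}\ \big\|D_u^{1/2}AD_p^{1/2}\big\|_{\rm tr}.\tag{1}$$

Here u and p range over probability vectors on the rows and columns, $D_u$ and $D_p$ are the corresponding diagonal matrices, and $\|\cdot\|_{\rm tr}$ is the sum of the singular values.

For $n\ge1$, let $\Gamma_n$ be the largest $\gamma_2$ norm of a matrix formed by at most n profiles from $\mathcal A$. Then $1\le\Gamma_n\le\sqrt n$. Stacking factorizations gives, for positive integers t and n,

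$$\Gamma_{tn}\le\sqrt t\,\Gamma_n.\tag{2}$$

## 3. PROBLEM DEFINITION

### 3.1 Objective of Aggregate Suppression

For $s\ge0$, the *thinned corpus* $\Theta^{j,s}$ is obtained from Θ by keeping each document with $a_j(X)=1$ independently with probability $e^{-s}$, and keeping all other documents. An adversary is any randomized adaptive algorithm that issues queries. Its *view* consists of its coins and the answers it receives.

**DEFINITION 1.** *A defense is (ε, δ, c)-suppressing if, for every corpus Θ, every j, every $s\in[0,\varepsilon]$ and every adversary issuing at most c queries, the views on Θ and on $\Theta^{j,s}$ are within total variation distance δ.*

The adversary may depend on Θ, j and s. It does not know the coins of the thinning. This is necessary, because an adversary who knows which documents were removed can simply search for them [1].

The definition rules out accurate estimation. Suppose $\varepsilon\le1$ and the j-th count is much larger than $1/\varepsilon$. Then an estimate with relative error $\varepsilon/3$ separates Θ from $\Theta^{j,\varepsilon}$ with high probability. Its success probabilities on the two corpora therefore sum to at most $1+\delta+o(1)$.

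### 3.2 Objective of Utility Preservation

**DEFINITION 2.** *A defense has recall 1−λ on c queries if, for every corpus and every fixed sequence $q_1,\dots,q_c$, each document of ${\rm Res}(q_t)$ appears in the t-th answer with probability at least 1−λ.*

### 3.3 Taxonomy of Defenses

A *defense* is any randomized algorithm that sees the corpus and answers each query with at most k matching documents from it, together with an overflow flag. A *run-time* defense may use the entire query history. A *static* defense draws its answers to all possible queries before the first one arrives. Deleting part of the corpus in advance is a static defense.

### 3.4 Problem Statement

Let $\varepsilon^*$ be the supremum of those ε for which some run-time defense is (ε, δ, c)-suppressing and has recall 1−λ on c queries. The problem is to determine $\varepsilon^*$. Throughout, $K=ck$.

**THEOREM 3.1.** *There are absolute constants $C,\delta_0>0$ such that, in the model of Section 2.1, for every family of m aggregates, every $2/K\le\lambda\le1/2$ and every $0<\delta\le\delta_0$,*

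$$\frac{1}{C\log^3(mK/\delta)}\cdot\frac{\lambda\delta}{\Gamma_{\lambda K}}\ \le\ \varepsilon^*\ \le\ C\sqrt{\log K}\cdot\frac{\lambda\delta}{\Gamma_{\lambda K}}.$$

The two inequalities follow from Theorems 4.1 and 5.1(b), respectively.

## 4. AS-FACTOR

### 4.1 Basic Ideas of AS-FACTOR

**Main Idea:** Suppose the profiles factor as $a_j(X)=\langle \ell_X,R_j\rangle$. Draw a secret random vector z, and show X with probability proportional to $\exp(\eta\langle\ell_X,z\rangle)$. Thinning aggregate j multiplies the chance of seeing X by $e^{-sa_j(X)}$. This has the same effect as replacing z by $z-(s/\eta)R_j$. Short vectors $R_j$ make that shift hard to detect, and short vectors $\ell_X$ keep recall high.

**Key Challenges for Defense:** To profit from the query limit, we must factor only the profiles that the queries reach. This raises three difficulties.

First, the profiles arrive online and may be chosen to align with z. We split each profile across a chain of subspaces, and correct z whenever a noisy test finds such an alignment.

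Second, the defense on the thinned corpus never sees the removed documents, so the two runs could build different factorizations. We prevent this by undoing every state change made for a rejected document. A rejected document and an absent one then have identical effects.

Third, we can afford subspaces of dimension only about λK. We leave the remaining part of each profile unmasked, and show that the randomness of the acceptance decision covers it.

### 4.2 Algorithm AS-FACTOR

Let $2/K\le\lambda\le1/2$ and $0<\delta<1$. The algorithm has one further parameter $\Gamma\ge1$. Set

$$I=\lfloor\log_2(\lambda K)\rfloor,\qquad w_i=\frac{2^{-i}}{10I},\qquad \Lambda=6\Gamma\sqrt I,$$

$$B=4\ln\frac{16KI}{\lambda\delta},\qquad \mu=\frac\lambda6,\qquad \eta=\frac{\mu}{2IB}.$$

**State:** Each aggregate has a weight $p_j$, initially $1/m$. Each level $i=1,\dots,I$ has a subspace $V_i\subseteq\mathbb R^m$ with an ordered basis, initially empty. It also has a secret vector $z_i$ with one coordinate per basis vector. Put $V_0=\{0\}$.

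A *draw* is a fresh random variable with density $\frac12e^{-|\xi|}$. To *charge* a vector v is to replace every $p_j$ by $p_j(1+v_j^2)$. With the current weights, define

$$\|v\|_p^2=\sum_jp_jv_j^2,\qquad \|v\|_{(i)}^2=\frac{\|v\|_p^2}{w_i}+\|v\|_\infty^2.$$

Charging v raises the total weight by $\|v\|_p^2$.

Suppose r minimizes $\|\cdot\|_{(i)}$ on a coset of $V_i$. The subgradients of $\|\cdot\|_\infty^2$ at r are the vectors $(2\nu_jr_j)_j$, where ν is a probability vector supported on the coordinates of largest $|r_j|$. By first-order optimality, ν can be chosen so that, with $p'=p+w_i\nu$,

$$r\text{ is orthogonal to }V_i\text{ in the }p'\text{-weighted inner product, and }\ \|r\|_{p'}^2=w_i\|r\|_{(i)}^2.\tag{3}$$

**Algorithm 1: AS-FACTOR.** Initially all documents are unmarked and the defense is *open*. On a query, scan the matching documents in rank order until k+1 accepted ones have been met or none remain. On reaching an unmarked document X while open:

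1. Compute $Z={\rm NOISE}(a(X)/\Lambda)$ and clip it to $[-2IB,\,2IB]$.
2. With probability $\exp(-2\mu+\eta Z)$, mark X *accepted*. Otherwise mark it *rejected* and undo all changes made in step 1.
3. If $c(k+1)$ documents have been accepted, or $\sum_jp_j>2$, close the defense permanently.

Return the first k accepted documents met, and report overflow if a further one was met.

**Algorithm 2: NOISE($r_0$).** Set *grow* to false. For $i=1,\dots,I$:

1. Let $r_i$ minimize $\|\cdot\|_{(i)}$ on $r_0+V_i$. If $\|r_i\|_{(i)}>1$, set *grow* to true.
2. *(Extension.)* If *grow* is true and $r_i\ne0$, do the following. Let $v=r_i/\|r_i\|_{(i)}$, and then replace p by the $p'$ of (3). Append v to the basis of $V_i$ and a draw to $z_i$. Charge v, and reset $r_i$ to 0.
3. Let $b_i=(r_{i-1}-r_i)/3$, and let α be its coordinate vector in the basis of $V_i$.
4. *(Test.)* Let $y=\langle\alpha,z_i\rangle+\xi$, where ξ is a draw. If $|y|\le B$, reset y to 0.
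5. Let $Z_i=\langle\alpha,z_i\rangle-y$.
6. *(Correction.)* If $y\ne0$, replace $z_i$ by $z_i-y\alpha$ and charge $b_i$.

After the loop, charge $\sqrt\lambda\,r_I$ and return $\sum_iZ_i$.

Once $r_0$ is added to one level, it is added to all later levels that lack it. Hence $V_{i-1}\subseteq V_i$ and $b_i\in V_i$ at step 3. The pieces satisfy

$$a(X)=\Lambda\Big(3\sum_{i=1}^Ib_i+r_I\Big).\tag{4}$$

Each call to NOISE solves I convex quadratic programs of size polynomial in m.

### 4.3 Performance Analysis

**THEOREM 4.1.** *Let $2/K\le\lambda\le1/2$, $0<\delta<1$ and $\Gamma\ge1$.*

*(a) AS-FACTOR satisfies Definition 1 against any number of queries, provided that*
$$\varepsilon\le\frac{\lambda\delta}{1080\,\Gamma\,I^{3/2}B\sqrt{\log_2(3m)}}.$$

*(b) If $\Gamma\ge\Gamma_{\lambda K}$, it has recall 1−λ on c queries.*

Call an execution of NOISE *committed* if its document is accepted. The state of NOISE is determined by the committed calls. The first lemma holds for all values of the draws.

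**LEMMA 4.2.** *(a) At each test, $\|b_i\|_p^2\le w_i$, $\|b_i\|_\infty\le1$ and $\|\alpha\|_2\le1$. At the end of level i, $\|r_i\|_p^2\le w_i$ and $\|r_i\|_\infty\le1$.*

*(b) An extension at level i raises the total weight by $2w_i$, a correction by at most $w_i$, and the final charge by at most $\lambda w_I$. The total weight never exceeds 3.*

*(c) For every j, the sum of $v_j^2$ over all vectors v charged in committed calls is at most $\log_2(3m)$.*

PROOF. In an extension, passing to $p'$ adds weight $w_i$. By (3), $\|v\|_{p'}^2=w_i$, so the charge adds another $w_i$. Also $\|v\|_\infty\le1$.

We prove the bounds on $r_i$ and $b_i$ by induction on i. A call starts with total weight at most 2. Thus $\|r_0\|_p^2\le2/\Lambda^2\le w_0$ and $\|r_0\|_\infty\le1$. Level i therefore starts with $\|r_{i-1}\|_p^2\le w_{i-1}=2w_i$ and $\|r_{i-1}\|_\infty\le1$.

If level i is extended, the added weight raises $\|r_{i-1}\|_p^2$ to at most $4w_i$. Since $r_i=0$, we get $\|b_i\|_p^2\le4w_i/9$.

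Otherwise $\|r_i\|_{(i)}\le1$, so $\|b_i\|_p\le(\sqrt2+1)\sqrt{w_i}/3\le\sqrt{w_i}$. A correction then adds weight at most $w_i$. Afterwards the squared weighted norm of $r_i$ is at most its old value plus $w_i\|r_i\|_\infty^2$, and this sum is at most $w_i$. In both cases $\|b_i\|_\infty\le2/3$.

To bound α, let $v_1,\dots,v_d$ be the basis of $V_i$. Let $p^{(l)}$ be the weights $p'$ used when $v_l$ was created, and let $x_l=\sum_{h\le l}\alpha_hv_h$. Weights only increase, so (3) gives

$$\|x_l\|_{p^{(l)}}^2=\|x_{l-1}\|_{p^{(l)}}^2+w_i\alpha_l^2\ \ge\ \|x_{l-1}\|_{p^{(l-1)}}^2+w_i\alpha_l^2.$$

Summing yields $w_i\|\alpha\|_2^2\le\|b_i\|_p^2\le w_i$. This proves (a) and the increments in (b). One call adds at most $3\sum_{i\ge1}w_i+w_I\le1$, so the total weight stays at most 3.

For (c), every charged vector has $v_j^2\le1$, and hence $1+v_j^2\ge2^{v_j^2}$. The weight $p_j$ starts at $1/m$ and never exceeds 3. ∎

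Call a draw *bad* if its absolute value exceeds $B/4$.

**LEMMA 4.3.** *Suppose no draw is bad. Then every $|Z_i|\le5B/4$. If also $\Gamma\ge\Gamma_{\lambda K}$, the total weight is at most 2 after every committed call.*

PROOF. If y is reset to 0, then $|Z_i|\le B+|\xi|$. Otherwise $Z_i=-\xi$. This proves the first claim. For the second, consider only committed calls.

*Extensions.* We claim that fewer than $2^i$ calls first set *grow* at level i. Otherwise take the first $d=2^i\le\lambda K$ such calls. Let A be the matrix of their profiles, let p be the present weights, and put $M=AD_p^{1/2}/\Lambda$.

By (3), each of these inputs was at squared weighted distance more than $w_i$ from $V_i$, which contained the earlier ones. Increasing the weights preserves this property. Therefore $\det(MM^{\mathsf T})>w_i^d$. On the other hand, (1) and Lemma 4.2(b) give $\|M\|_{\rm tr}\le\Gamma\sqrt{3d}/\Lambda$. The AM–GM inequality for the singular values now gives

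$$w_i<\Big(\frac{\|M\|_{\rm tr}}d\Big)^2\le\frac{3\Gamma^2}{\Lambda^2d}=\frac{2^{-i}}{12I},$$

a contradiction. Summing over the levels up to i, we obtain $\dim V_i<2^{i+1}$.

*Corrections.* An extension raises $\|z_i\|_2^2$ by at most $B^2/16$. In a correction, $\langle\alpha,z_i\rangle=y-\xi$ with $|y|>B$ and $|\xi|\le|y|/4$. So $\|z_i\|_2^2$ changes by

$$-2y(y-\xi)+y^2\|\alpha\|_2^2\ \le\ -y^2/2\ \le\ -B^2/2.$$

Level i thus has at most $\dim V_i$ corrections.

There are at most $c(k+1)\le2K$ committed calls, and $\lambda K<2^{I+1}$. The total weight added is at most

$$\sum_{i=1}^I3w_i2^{i+1}+2K\lambda w_I\ \le\ 0.6+0.4=1.\qquad∎$$

Each call is committed with conditional probability at least 1/2. So the expected number of calls is at most 4K, however many queries are issued. A call makes at most 2I draws, and hence

$$\Pr[\text{some draw is bad}]\le8KI\,e^{-B/4}=\lambda\delta/2.\tag{5}$$

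**Utility for Bona Fide Users:** We prove Theorem 4.1(b). Let $X\in{\rm Res}(q_t)$ with $t\le c$. The scan for $q_t$ reaches X, and returns it if it is accepted. Each query accepts at most k+1 documents, so the limit on acceptances cannot close the defense before X is reached.

By Lemma 4.3 and (5), the weight limit closes the defense with probability at most λ/2. The single call made for X rejects it with probability at most $1-e^{-3\mu}\le\lambda/2$. ∎

**Privacy Guarantee:** We prove Theorem 4.1(a). Fix Θ, j, $s\le\varepsilon$ and an adversary. Put

$$\tau=\frac{3\Lambda s}{\eta}=\frac{216\,\Gamma I^{3/2}Bs}{\lambda}\ \le\ \frac{\delta}{5\sqrt{\log_2(3m)}}\ \le\ \frac12.$$

Let $\mathcal E_0$ be the run on Θ. Let $\mathcal E_\tau$ be the run on Θ with three changes:

- an extension appends $\xi-\tau v_j$ to $z_i$ in place of the draw ξ;
- a test uses $y=\langle\alpha,z_i\rangle+\tau b_{ij}+\xi$;
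- the acceptance probability is multiplied by $\exp(-\eta\tau r_{Ij}/3)$.

All acceptance probabilities in $\mathcal E_\tau$ lie in $[1/2,\,e^{-\mu/2}]$. In particular, (5) holds for it too.

*Step 1: $\mathcal E_\tau$ simulates the run on $\Theta^{j,s}$.* In the run on $\Theta^{j,s}$, decide whether a document of Θ was removed only when a scan first reaches its position. A removed document, like a rejected one, leaves the state unchanged and is never returned. So this run is equivalent to a run on Θ in which each acceptance probability is multiplied by $e^{-sa_j(X)}$.

Couple that run with $\mathcal E_\tau$ by using the same draws and coins. Suppose they have made the same decisions so far. Then each coordinate of $z_i$ in $\mathcal E_\tau$ differs from its counterpart by $-\tau v_j$, where v is the corresponding basis vector. Hence $\langle\alpha,z_i\rangle$ differs by $-\tau b_{ij}$. The tests therefore produce the same y, and $Z_i$ differs by $-\tau b_{ij}$.

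If no draw is bad, neither run clips, since $5IB/4+\tau I\le2IB$. By (4), the acceptance probability in $\mathcal E_\tau$ then carries the extra factor

$$\exp\Big(-\eta\tau\sum_ib_{ij}-\eta\tau r_{Ij}/3\Big)=e^{-sa_j(X)}.$$

So the runs agree until the first bad draw. By (5), their views are within distance δ/2.

*Step 2: $\mathcal E_\tau$ is close to $\mathcal E_0$.* Reveal every value appended in an extension, every y after the possible reset, and every acceptance decision. Include the calls that are undone. In both experiments, the state and the view are the same function of these observations and the adversary's coins. We bound the relative entropy of each observation, given the earlier ones, from $\mathcal E_0$ to $\mathcal E_\tau$.

An appended value is a Laplace variable shifted by $x=\tau|v_j|$. Its relative entropy is $x+e^{-x}-1\le\tau^2v_j^2/2$.

For a test, let P and Q be the two laws of y. Put $x=\tau|b_{ij}|\le1/2$ and $\pi=P(y\ne0)$. The likelihood ratio lies in $[e^{-x},e^x]$. So the nonzero values contribute at most $\pi e^x(e^x-1)^2$ to $\chi^2(P\|Q)$. The two probabilities of zero differ by at most $(e^x-1)\min(\pi,1-\pi)$, and $Q(0)\ge e^{-x}(1-\pi)$. The value zero therefore contributes at most the same amount. Relative entropy is at most $\chi^2$, so it is at most $6\pi\tau^2b_{ij}^2$. Note that π is the probability that $b_i$ is charged.

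For an acceptance decision, the two probabilities differ by at most $\mu\tau|r_{Ij}|/6$. The probability $\pi'$ in $\mathcal E_\tau$ satisfies $\pi'(1-\pi')\ge\mu/6$. The $\chi^2$ bound gives relative entropy at most $\mu\tau^2r_{Ij}^2/6\le\tau^2\lambda r_{Ij}^2$.

By the chain rule, the total relative entropy is at most $6\tau^2\,\mathbb E\sum v_j^2$. The sum is over all vectors charged in $\mathcal E_0$, including those in undone calls. Conditional on everything computed in a call, the call is committed with probability at least 1/2. So this expectation is at most twice that of the committed sum.

By Lemma 4.2(c), the relative entropy is at most $12\tau^2\log_2(3m)$. Pinsker's inequality bounds the distance by $\tau\sqrt{6\log_2(3m)}\le\delta/2$. Adding the distances from the two steps completes the proof. ∎

## 5. AN ATTACK AGAINST EVERY DEFENSE

### 5.1 Basic Idea of the Attack

We draw a corpus in which the logarithms of the profile frequencies are correlated Gaussians. Recall forces the answers to correlate with each frequency, whatever the defense does. An optimal solution of (1) then combines these correlations into a precise measurement of one aggregate.

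**THEOREM 5.1.** *Under the tagging assumption, suppose a defense is (ε, δ, c)-suppressing and has recall 1−λ on c queries.*

*(a) For any λ<1, $\delta\ge c_\lambda\min\{1,\varepsilon\Gamma_K\}$, where $c_\lambda>0$ depends only on λ.*

*(b) For $2/K\le\lambda\le1/2$ and an absolute constant $c_0>0$,*
$$\delta\ge c_0\min\Big\{1,\ \frac{\varepsilon\,\Gamma_{\lambda K}}{\lambda\sqrt{\log K}}\Big\}.$$

### 5.2 From Correlation to Disclosure

Let g be a standard Gaussian vector. A *Gaussian corpus* is specified by finitely many candidate documents X, each with a number $\theta_X$ and a vector $F_X$. Given g, it includes each candidate independently with probability $\min\{1,\exp(\theta_X+\langle F_X,g\rangle)\}$. We call g *saturating* if one of these exponents is positive. For a random variable T, write $\|T\|=(\mathbb ET^2)^{1/2}$.

**LEMMA 5.2.** *Run an (ε, δ, c)-suppressing defense on a Gaussian corpus. Let $\beta,\kappa>0$, and suppose that:*

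1. *for some j, a unit vector h satisfies $\langle F_X,h\rangle=\kappa\,a_j(X)$ for all candidates X;*
2. *some c-query adversary computes a statistic T with $\mathbb E[T\langle h,g\rangle]\ge\beta\|T\|>0$;*
3. *g is saturating with probability at most $\beta^6/100$.*

*Then $\delta\ge(\beta^6/100)\min\{1,\varepsilon/\kappa\}$.*

PROOF. Let $\zeta=\langle h,g\rangle$ and $D=\mathbb E[\zeta\mid\text{view}]$. Cauchy–Schwarz gives $\beta\le\|D\|\le1$, and Jensen's inequality gives $\mathbb ED^4\le3$. By Hölder's inequality, $\mathbb E|D|\ge\beta^3/\sqrt3$.

Put $\tau=\beta^3/4$. The law of $g-\tau h$ has density

$$e^{-\tau\zeta-\tau^2/2}=1-\tau\zeta+R$$

with respect to the law of g, where $\mathbb ER^2=e^{\tau^2}-1-\tau^2\le\tau^4$. Condition this density on the view. It follows that replacing g by $g-\tau h$ changes the law of the view by at least

$$\tfrac12\big(\tau\beta^3/\sqrt3-\tau^2\big)\ge0.04\,\beta^6.$$

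When g is not saturating, this replacement has exactly the effect of thinning aggregate j with strength $s=\tau\kappa$. Such thinning therefore changes the view by at least $0.03\beta^6$.

That thinning is a composition of $\lceil s/\varepsilon\rceil\le2\max\{1,\kappa/\varepsilon\}$ thinnings of strength at most ε. Definition 1 holds for every corpus, so each of them changes the view by at most δ. ∎

**LEMMA 5.3.** *Let A be a nonzero matrix and $\gamma=\gamma_2(A)$. There are a set S of rows and unit vectors $f_x$, $x\in S$, with the following property. Let $W_x\in[-1,1]$ be any random variables with $\mathbb E[W_x\langle f_x,g\rangle]\ge\beta>0$ for all $x\in S$. Then there are a column j, a unit vector h and a linear combination T of the $W_x$ such that*

$$\langle f_x,h\rangle=A_{xj}/\gamma\quad(x\in S),\qquad \mathbb E[T\langle h,g\rangle]\ge\beta\|T\|>0.$$

PROOF. Take u and p optimal in (1). Restrict A to their supports, and let S be the support of u. Let $U\Sigma V^{\mathsf T}$ be the compact singular value decomposition of $D_u^{1/2}AD_p^{1/2}$.

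By (1), the linear form $\phi\mapsto\langle UV^{\mathsf T},D_\phi AD_p^{1/2}\rangle$ is at most γ on unit vectors, with equality at $\phi=\sqrt u$. Its coefficient vector is therefore $\gamma\sqrt u$. This says that $(U\Sigma U^{\mathsf T})_{xx}=\gamma u_x$. Symmetrically, $(V\Sigma V^{\mathsf T})_{jj}=\gamma p_j$. Hence

$$f_x=(\gamma u_x)^{-1/2}\Sigma^{1/2}U^{\mathsf T}e_x,\qquad h_j=(\gamma p_j)^{-1/2}\Sigma^{1/2}V^{\mathsf T}e_j$$

are unit vectors. They satisfy $\langle f_x,h_j\rangle=A_{xj}/\gamma$ and

$$\sum_xu_xf_xf_x^{\mathsf T}=\sum_jp_jh_jh_j^{\mathsf T}=\Sigma/\gamma=:Q.$$

Let $\hat g=Q^{-1}\sum_xu_xW_xf_x$ and $T_j=\langle h_j,\hat g\rangle$. By Cauchy–Schwarz,

$$\hat g^{\mathsf T}Q\hat g=\sum_xu_xW_x\langle f_x,\hat g\rangle\le(\hat g^{\mathsf T}Q\hat g)^{1/2}.$$

Thus $\sum_jp_jT_j^2=\hat g^{\mathsf T}Q\hat g\le1$, and so $\sum_jp_j\|T_j\|\le1$. Finally,

$$\sum_jp_j\,\mathbb E[T_j\langle h_j,g\rangle]=\mathbb E[\hat g^{\mathsf T}Qg]=\sum_xu_x\,\mathbb E[W_x\langle f_x,g\rangle]\ge\beta.$$

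Some j with $\|T_j\|>0$ therefore satisfies the claim, with $h=h_j$ and $T=T_j$. ∎

### 5.3 Proof of Theorem 5.1

In both parts we choose a matrix A of profiles, take S and $f_x$ from Lemma 5.3, and write $G_x=\langle f_x,g\rangle$. Each $G_x$ is standard normal. Candidates with profile x have $F_X=\sigma f_x$, so Lemma 5.2 will apply with $\kappa=\sigma/\gamma_2(A)$. It remains to construct the variables $W_x$.

**Part (a).** Put

$$\rho=1-\lambda,\qquad \sigma^2=8/\rho,\qquad n_0=\max\big\{1,\ \lfloor(\rho/20)^2e^{-\sigma^2/2}k\rfloor\big\}.$$

Let A attain $\Gamma_{cn_0}$. By (2), $\gamma_2(A)=\Omega_\lambda(\Gamma_K)$.

Distribute the profiles of S among c tags, with at most $n_0$ per tag. Give each profile $N_0$ candidates carrying its tag, and include each with probability $\min\{1,e^{\sigma G_x}/N_0\}$. Saturation is as unlikely as we wish once $N_0$ is large. The adversary queries all c tags. Let $W_x=1$ if a document with profile x is returned, and $W_x=0$ otherwise.

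Given g, profile x is present with probability at most $e^{\sigma G_x}$. If $G_x\ge0$, it is present with probability at least $1-1/e$.

Call a tag *crowded* if it is shared by several profiles and matches more than k documents. By Markov's inequality, a given tag is crowded with probability at most $(\rho/20)^2$. If x is present and its tag is not crowded, the true answer contains a document with profile x. In that case $W_x=1$ with probability at least ρ, given the corpus.

Using Cauchy–Schwarz for the crowded case, we obtain

$$\mathbb E[W_xG_x]\ \ge\ \frac{\rho(1-1/e)}{\sqrt{2\pi}}-\frac\rho{20}-\frac1{\sqrt{2\pi}}\int_0^\infty te^{-\sigma t}\,dt\ \ge\ \frac\rho4-\frac\rho{20}-\frac\rho{20}\ \ge\ \frac\rho8.\tag{6}$$

Lemmas 5.3 and 5.2 prove (a).

**Part (b).** Put $n=\lfloor\lambda K\rfloor$, $\omega=\sqrt{\ln(3n)}$ and $\sigma=10^5\lambda$. If $8\sigma\omega>1$, then $1/(\lambda\omega)=O(1)$, and the claim follows from (a) applied with recall 1/2. So assume $8\sigma\omega\le1$.

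Let $d=\lceil n/\omega\rceil\le2n/\omega$, and let A attain $\Gamma_d$. By (2), $\gamma_2(A)\ge\Gamma_n/\sqrt{2\omega}$.

Give each profile of S exactly $t=\lfloor K/d\rfloor\ge\omega/(4\lambda)$ candidates. Distribute all candidates among c tags, with at most k per tag, so that no tag overflows. Include each candidate of profile x with probability

$$\pi_x=\min\{1,\ e^{\sigma(G_x-4\omega)}\}.$$

Saturation has probability at most $n\,e^{-8\omega^2}<10^{-5}$.

The adversary queries all tags. Let $Y_x$ be the fraction of the t candidates of profile x that are returned. Put $\pi_0=e^{-4\sigma\omega}$. Let $W_x=1$ if $Y_x\ge\pi_0$, and $W_x=-1$ otherwise.

When $|G_x|\le4\omega$, the exponent of $\pi_x$ lies in $[-1,0]$. Hence $|\pi_x-\pi_0|\ge\sigma|G_x|/e$ and $1-\pi_x\le8\sigma\omega$. Recall and the binomial variance then give

$$\mathbb E\big[\,|Y_x-\pi_x|\ \big|\ g\big]\le\lambda+\sqrt{8\sigma\omega/t}\le\lambda+\sqrt{32\sigma\lambda}.$$

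If $W_xG_x<0$, then $|Y_x-\pi_x|\ge|\pi_x-\pi_0|$. Consequently

$$\mathbb E\big[|G_x|;\ W_xG_x<0\big]\le\frac{e\,(\lambda+\sqrt{32\sigma\lambda})}{\sigma}+\mathbb E\big[|G_x|;\ |G_x|>4\big]\le0.05.$$

Thus $\mathbb E[W_xG_x]\ge\sqrt{2/\pi}-0.1\ge1/2$. Lemmas 5.3 and 5.2, with $\beta=1/2$, give $\delta=\Omega\big(\min\{1,\varepsilon\Gamma_n/(\lambda\sqrt\omega)\}\big)$. This implies (b). ∎

## 6. CASE STUDIES

### 6.1 Common Families of Aggregates

In this subsection the parameters are in the range of Theorem 3.1.

**Disjoint Groups:** Suppose each document is counted by at most one aggregate, as with COUNT(*) alone or with one count per patent examiner. Then $\Gamma_n=1$, and $\varepsilon^*=\tilde\Theta(\lambda\delta)$. The number of groups and the query budget affect only the logarithmic factors.

**Keywords and Conjunctions:** Suppose a document may contain any set of at most ℓ words from a sensitive vocabulary of at least ℓ words.

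**COROLLARY 6.1.** *Fix w, let $\ell\ge w$, and let the counts of all w-word conjunctions be sensitive. With constants depending on w,*

$$\varepsilon^*=\tilde\Theta\Big(\delta\cdot\max\big\{\lambda\,\ell^{-w/2},\ \sqrt{\lambda/K}\big\}\Big).$$

PROOF. Row and column norms give $\Gamma_n\le\min\{\ell^{w/2},\sqrt n\}$. For the converse, let d be the largest power of two with $dw\le\ell$ and $d^w\le n$. Let H be the $d\times d$ Sylvester–Hadamard matrix with each −1 replaced by 0. Then

$$\|H\|_{\rm tr}/d\ge\max\{(\sqrt d-1)/2,\ 1/2\}\ge\sqrt d/4.$$

Take w disjoint groups of d words, and consider documents that use one row of H in each group. The conjunctions with one word per group form the submatrix $H^{\otimes w}$. By (1), $\Gamma_n\ge(\sqrt d/4)^w=\Omega_w(\min\{\ell^{w/2},\sqrt n\})$. Now apply Theorem 3.1. ∎

Thus protecting all single-keyword counts costs at most a factor of about $\sqrt\ell$ more than protecting one count. Lowering the query limit improves protection by more than logarithmic factors only once λK falls below $\ell^w$.

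### 6.2 Run-Time versus Static Hiding

The argument for run-time hiding in [1] is that it leaves more documents reachable than deletion does. We show that it can also protect far better.

**THEOREM 6.2.** *Fix k and λ=1/2. For all large N there is a family of N aggregates for which the following hold in the model of Section 2.1, with $\varepsilon=\ln^{-4}N$.*

*(a) A run-time defense has recall 1/2 and is $(\varepsilon,\,O(1/\log N),\,c)$-suppressing for some $c=\Omega(N/\log^{24}N)$.*

*(b) No static defense with recall 1/2 is $(\varepsilon,\,\delta_1,\,3\lceil\ln^8N\rceil)$-suppressing, where $\delta_1>0$ is an absolute constant.*

PROOF. Let $\ell=\lceil\ln^8N\rceil$. The profiles are the rows $a_x$ of an $N\times N$ matrix A whose entries are independently 1 with probability $\ell/N$. Regard A also as a bipartite graph. With probability $1-o(1)$:

1. all row and column sums lie in $[\ell/2,\,2\ell]$;
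2. the spectral norm of $A-\mathbb EA$ is $O(\sqrt\ell)$;
3. every nonempty set of $v\le N/\ell^2$ vertices spans fewer than 3v edges.

Property 1 follows from Chernoff's bound. Property 2 follows from [16, Theorem 5.2]: if an n-vertex graph has independent edges, each of probability at most $d/n$ with $d\ge\log n$, then its centered adjacency matrix has norm $O(\sqrt d)$ with high probability. Property 3 fails with probability at most

$$\sum_{1\le v\le N/\ell^2}\Big(\frac{2eN}v\Big)^v\Big(\frac{ev\ell}{12N}\Big)^{3v}\le\sum_{v\ge1}\ell^{-v}=o(1).$$

Fix a matrix with all three properties.

(a) Take at most $N/(3\ell^3)$ rows. Together with their neighbors they form at most $N/\ell^2$ vertices. By Property 3, we can repeatedly remove a vertex of degree at most 5. Assign each edge to the endpoint removed first.

This writes the submatrix as a sum of two matrices, one with at most five ones per row and the other with at most five per column. Its $\gamma_2$ norm is therefore at most $2\sqrt5$. Apply Theorem 4.1 with $c=\lfloor N/(3k\ell^3)\rfloor$.

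(b) Let g be standard Gaussian in $\mathbb R^N$, and let $\sigma^2=32$. Give each row x its own tag and $N_0$ candidates. Include each candidate with probability

$$\min\{1,\ \exp(\sigma\langle a_x,g\rangle/\sqrt\ell)/N_0\},$$

where $N_0$ is large enough to make saturation negligible.

Let $W_x$ indicate that the answer to tag x is nonempty. Since the defense is static, all N indicators are defined simultaneously. The exponent for row x has variance at least 16, and no tag is shared. So the calculation (6) gives $\mathbb E[W_x\langle a_x,g\rangle]\ge\sqrt{\ell/2}/16$.

Put $T_j=\sum_x(A_{xj}-\ell/N)W_x$. Then

$$\sum_j\mathbb E[T_jg_j]\ \ge\ N\sqrt{\ell/2}/16-\ell\sqrt N=\Omega(N\sqrt\ell),$$

while Property 2 gives $\sum_jT_j^2=O(N\ell)$.

The adversary for column j queries the at most 2ℓ rows with $A_{xj}=1$, and ℓ independent uniformly random rows. It outputs $\hat T_j$, the sum of the first group of indicators minus the sum of the second. Given g and the indicators, $\hat T_j$ has mean $T_j$ and variance at most ℓ.

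Hence $\sum_j\|\hat T_j\|=O(N\sqrt\ell)$, and some j satisfies $\mathbb E[\hat T_jg_j]\ge\beta\|\hat T_j\|>0$ for an absolute constant β. Lemma 5.2 applies with $h=e_j$ and $\kappa=\sigma/\sqrt\ell=O(\varepsilon)$. It gives $\delta=\Omega(1)$. ∎

## 7. RELATED WORK

**Aggregate Estimation and Suppression:** Estimators that work through a search interface appear in [2, 3], and suppression by dummy tuples in [4]. The closest work is [1], from which we take the problem, the restriction to hiding, and the comparison of a corpus with a random sample of itself. Its guarantee covers a constant obfuscation factor against a restricted class of samplers. Ours covers smaller changes to each aggregate separately, against all adversaries, and comes with a matching impossibility result. The two guarantees are not numerically comparable.

**Privacy of Global Properties:** Distribution inference [17], attribute privacy [18], distribution privacy mechanisms [19] and summary statistic privacy [20] all address properties of a whole dataset. Definition 1 is an indistinguishability requirement in this tradition. To our knowledge, this literature does not determine the cost of protecting an arbitrary overlapping family by hiding alone, nor its dependence on a query budget. Online and offline erasures are compared for property testing in [21].

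**Differential Privacy:** The role of factorizations and $\gamma_2$ in private query release was established in [6, 7]. Nikolov, Tang and Ullman [8] gave an online factorization that is competitive with $\gamma_2$ up to logarithmic factors, and Nikolov and Tang [9] treat adaptive queries. We claim no new result on private query release. We give NOISE in full because our reduction needs three further properties: its noise is unaffected by shifts of the data, it tolerates undone calls, and it leaves a controlled residual unmasked.

Several of our ingredients have known origins. The test-and-correct loop follows [10, 11]. Paying only for tests that exceed a threshold is the sparse vector idea, in forms close to [12, 13]. The determinant argument in Lemma 4.3 is in the spirit of [6, 15]. The correlation argument of Section 5 is related to fingerprinting lower bounds [14].

## 8. CONCLUSIONS

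Under the model of Section 2.1, one matrix parameter determines, up to logarithmic factors, how well document hiding can protect a family of aggregates from arbitrary adversaries. AS-FACTOR attains this limit, and for some families no static defense comes close.

The results concern worst-case corpora that do not change over time. The constants are large, and we have not tested the defense experimentally. The budget c counts all queries served from one copy of the state. Once the defense closes, privacy persists but only previously accepted documents are returned. Closing the logarithmic gap, and extending the analysis to changing corpora and corpus-dependent rankings, remain open.

## REFERENCES

[1] M. Zhang, N. Zhang and G. Das. Aggregate suppression for enterprise search engines. SIGMOD, 2012.

[2] Z. Bar-Yossef and M. Gurevich. Efficient search engine measurements. WWW, 2007.

[3] M. Zhang, N. Zhang and G. Das. Mining a search engine's corpus: efficient yet unbiased sampling and aggregate estimation. SIGMOD, 2011.

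[4] A. Dasgupta, N. Zhang, G. Das and S. Chaudhuri. Privacy preservation of aggregates in hidden databases: why and how? SIGMOD, 2009.

[5] T. Lee, A. Shraibman and R. Špalek. A direct product theorem for discrepancy. CCC, 2008.

[6] A. Nikolov, K. Talwar and L. Zhang. The geometry of differential privacy: the sparse and approximate cases. STOC, 2013.

[7] A. Edmonds, A. Nikolov and J. Ullman. The power of factorization mechanisms in local and central differential privacy. STOC, 2020.

[8] A. Nikolov, H. Tang and J. Ullman. Online matrix factorization, online private query release, and online discrepancy minimization. arXiv:2605.08358, 2026.

[9] A. Nikolov and H. Tang. Private online release of adaptive linear queries. arXiv:2611.05602, 2026.

[10] M. Hardt and G. Rothblum. A multiplicative weights mechanism for privacy-preserving data analysis. FOCS, 2010.

[11] A. Gupta, A. Roth and J. Ullman. Iterative constructions and private data release. TCC, 2012.

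[12] E. Cohen and X. Lyu. The target-charging technique for privacy analysis across interactive computations. arXiv:2302.11044, 2023.

[13] H. Kaplan, Y. Mansour and U. Stemmer. The sparse vector technique, revisited. COLT, 2021.

[14] M. Bun, J. Ullman and S. Vadhan. Fingerprinting codes and the price of approximate differential privacy. STOC, 2014.

[15] L. Lovász, J. Spencer and K. Vesztergombi. Discrepancy of set-systems and matrices. European Journal of Combinatorics, 7, 1986.

[16] J. Lei and A. Rinaldo. Consistency of spectral clustering in stochastic block models. Annals of Statistics, 43, 2015.

[17] A. Suri and D. Evans. Formalizing and estimating distribution inference risks. arXiv:2109.06024, 2021.

[18] W. Zhang, O. Ohrimenko and R. Cummings. Attribute privacy: framework and mechanisms. arXiv:2009.04013, 2020.

[19] M. Chen and O. Ohrimenko. Protecting global properties of datasets with distribution privacy mechanisms. AISTATS, 2023.

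[20] Z. Lin, S. Wang, V. Sekar and G. Fanti. Summary statistic privacy in data sharing. arXiv:2303.02014, 2023.

[21] E. Kelman, E. Linder and S. Raskhodnikova. Online versus offline adversaries in property testing. arXiv:2411.18617, 2024.
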